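\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf Worst-Case $p$-Values for Time-Varying Treatment Effects in Matched Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Lee (2024) test for a time-varying effect on paired censored outcomes by maximizing standardized pseudo-observation statistics over $L$ time points. Their sensitivity analysis approximates a surrogate for the worst-case $p$-value, with $L$ fixed, and they leave its sharpening open. We treat the worst-case $p$-value itself. Under the null hypothesis and Rosenbaum's model with parameter $\Gamma$, we express it as a maximum of normal probabilities that share one known correlation matrix. The error is at most of order $\sqrt{\Gamma}\,\delta\log^{3/2}(2L)$, where $\delta$ is the largest standardized score difference. Our main result is a deterministic algorithm that computes the exact worst-case $p$-value to within $\varepsilon$ for Kaplan--Meier pseudo-observations, provided the pooled curve is positive at the last time point. For $I$ pairs and any $L$, its running time is a fixed polynomial in the input length, multiplied by a factor exponential in a power of $\Gamma\delta\sqrt I/\varepsilon$. For general scores, no such algorithm exists unless $\mathrm P=\mathrm{NP}$. We also show that the surrogate errs in both directions. With $\Gamma$ near one, it can approach $0.05$ while the worst-case $p$-value exceeds $0.43$.
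\end{abstract}

\section{Introduction}

\subsection{Motivating Example}

\citet{lee2024} studied the effect of social engagement on survival in 1,474 matched pairs from the Korean Longitudinal Study of Aging. At seven follow-up times, they scored each individual by a Kaplan--Meier pseudo-observation and summed the treated-minus-control differences. Their overall statistic $M$ is the largest of the seven standardized sums. Engagement was not randomized, so one needs to know how large the $p$-value of $M$ could be under an unmeasured confounder of a given strength.

For a single time point, the least favorable confounder pushes treatment toward the higher-scoring member of every pair. With censoring, that member can change over time. Suppose one person drops out early, while the partner outlives others in the cohort and then dies. The partner has the higher score before the death and the lower score afterward. A confounder that inflates the early statistics through this pair must deflate the late ones. The worst case is therefore a compromise among time points, to be found among exponentially many allocations. \citet{lee2024} use a surrogate that avoids this search. They ask for a sharper analysis that accounts for the correlation of the statistics, and for a way to let the data choose the time points.

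\subsection{Our Contribution}

When the sign of each pair's score difference is the same for all statistics, one allocation is least favorable for all of them. \citet{rosenbaum2012} and \citet{howard2021} rely on this fact. For conflicting signs, the closest work is that of \citet{fogarty2016}, who minimize the largest standardized deviate over a common confounder and apply a Bonferroni critical value. \citet{cohen2020} and \citet{heng2021} develop related minimax tests, with critical values that guard against the correlations hidden bias could produce. More recently, \citet{bekerman2026} combine outcomes by sample splitting, and \citet{frazier2026} approximate the worst-case $p$-value of a fixed linear combination under richer confounding models. These methods do not evaluate the worst-case tail probability of $M$. To our knowledge, no efficient method with guaranteed accuracy has been given for it when signs conflict.

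In this article, we first give a normal approximation to the worst-case $p$-value, with a finite-sample error bound that allows many time points and singular correlations (Theorem~\ref{thm:formula}). It contains Theorem~1 of \citet{lee2024}. Under the hypotheses of their Theorem~2, it is asymptotically exact for the worst case itself. The rate comes from a central limit theorem of \citet{cckk2026}; our part is the reduction of the worst case to one correlation matrix and an explicit set of allocations.

That set can be very large when $L$ is large. Our main result, Theorem~\ref{thm:algorithm}, overcomes this by using the exact shape of pseudo-observations as functions of time. If the pooled Kaplan--Meier curve is positive at the last time point, and $\Gamma$ and the ratio of the largest score difference to its root mean square are bounded, then the worst-case $p$-value can be computed to any fixed accuracy in polynomial time. The degree of the polynomial depends on neither $L$ nor the accuracy. Theorem~\ref{thm:hard} shows that the same task is intractable for general scores unless $\mathrm P=\mathrm{NP}$. Finally, Section~\ref{sec:examples} shows that the surrogate is not an upper bound in general.

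\section{Notation and Review}

\subsection{Notation: Time-Specific Scores for Paired Censored Data}

There are $I$ pairs and $n=2I$ units. Let $V_i=1$ if unit $i1$ is the treated member of pair $i$, and $V_i=-1$ otherwise. Unit $ij$ has potential survival times $s_{0ij},s_{1ij}$ and a censoring time that treatment does not affect. All of these are held fixed, and $Y_{ij}$ denotes the observed time of death or censoring. The hypothesis of no effect up to $\tau$ is
\[
H_0(\tau):\quad 1(s_{0ij}\le t)=1(s_{1ij}\le t)\quad\text{for all } t\le\tau \text{ and all } ij .
\]
This is the hypothesis of \citet{lee2024}, with deaths exactly at $\tau$ made explicit.

Let $\hat K$ be the pooled Kaplan--Meier estimator and $\hat K_{-ij}$ its version without unit $ij$. The pseudo-observation \citep{andersen2003} is $q_{ij}(\tau)=n\hat K(\tau)-(n-1)\hat K_{-ij}(\tau)$. Put $d_i(\tau)=q_{i1}(\tau)-q_{i2}(\tau)$. We consider times $\tau_1<\dots<\tau_L$ at which $\sigma_l^2=\sum_i d_i^2(\tau_l)$ is positive, and write
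\[
a_{li}=d_i(\tau_l)/\sigma_l,\qquad \delta=\max_{l,i}|a_{li}|,\qquad B=\delta\sqrt I\ge1 .
\]
The $L\times I$ matrix $A=(a_{li})$ has rows $\bm a_l$ of unit length, and it is fixed under $H_0(\tau_L)$. The overall statistic is $M=\max_l(A\bm V)_l$. Under randomization, $A\bm V$ has correlation matrix $\bm\rho=AA^T$. We call a pair \emph{discordant} if its column of $A$ contains both a positive and a negative entry.

The distribution function of $N(\bm0,\bm\rho)$ is $\Phi_{\bm\rho}$, and $\bar\Phi=1-\Phi$ is the standard normal tail. The letter $C$ denotes an absolute constant that may change between occurrences.

\subsection{Sensitivity Analysis for the Overall Test}

In the model of \citet{rosenbaum1987}, the $V_i$ are independent and
\begin{equation}\label{eq:model}
\Pr\nolimits_{\bm w}(V_i=1)=\frac{\Gamma^{w_i}}{1+\Gamma^{w_i}},\qquad \bm w\in[-1,1]^I,
\end{equation}
where $\Gamma\ge1$ is given and $\bm w$ is unknown. For cutoffs $\bm c\in\mathbb R^L$, our target is
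\begin{equation}\label{eq:target}
p^*=\max_{\bm w\in[-1,1]^I}\Pr\nolimits_{\bm w}\{(A\bm V)_l\ge c_l\text{ for some } l\}.
\end{equation}
When every $c_l$ equals the observed value $m$ of $M$, this is the worst-case $p$-value. Scores change only at event times. After merging identical rows and keeping the smallest cutoff, we may thus assume $L\le 2I$.

Define
\[
\kappa=\frac{\Gamma-1}{\Gamma+1},\qquad \nu=\sqrt{1-\kappa^2},\qquad z_l=\frac{c_l-\kappa\|\bm a_l\|_1}{\nu}.
\]
\citet{lee2024} give each time point its own least favorable distribution. Their covariance formula corresponds to the statistics $\sum_i|a_{li}|\xi_i$, where the $\xi_i$ are independent signs with mean $\kappa$. Their inequality~(6) then reads
\begin{equation}\label{eq:claimed}
p^*\le\Pr\Big(\max_l\sum_i|a_{li}|\xi_i\ge m\Big).
\end{equation}
For fixed $L$ and $\Gamma$, and $\delta\to0$, their Theorem~2 approximates the right side by
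\begin{equation}\label{eq:surrogate}
p^+=1-\Phi_{\bm\rho^+}(\bm z),\qquad \rho^+_{kl}=\sum_i|a_{ki}a_{li}| .
\end{equation}
That approximation is correct. As we will see, however, \eqref{eq:claimed} can be loose and can also fail.

\section{Method}

\subsection{A Normal Approximation to the Worst Case}

The correlation matrix of $A\bm V$ depends on $\bm w$, which appears to complicate \eqref{eq:target}. But the maximum is attained at a corner of the cube, a feature familiar from \citet{krieger1990}. At every corner, all the $V_i$ have variance $\nu^2$, so the correlation matrix is exactly $\bm\rho$. Only the mean remains to be optimized. Accordingly, let
\[
g(\bm w)=1-\Phi_{\bm\rho}\{(\bm c-\kappa A\bm w)/\nu\}.
\]
Let $\mathcal W$ be the set of vectors $\sgn(A^T\bm\lambda)$, where $\bm\lambda\in(0,\infty)^L$ is orthogonal to no nonzero column of $A$, and $\sgn(0)=1$. Each member of $\mathcal W$ is least favorable for some positively weighted sum of the time-specific statistics.

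\begin{theorem}\label{thm:formula}
Assume $H_0(\tau_L)$ and \eqref{eq:model}, and let $\hat p=\max_{\bm w\in\mathcal W}g(\bm w)$. There is an absolute constant $C_0$ such that, for all $I$, $L$, $\Gamma\ge1$ and $\bm c$,
\[
|p^*-\hat p|\le\omega:=C_0\sqrt\Gamma\,\delta\log^{3/2}(2L).
\]
Moreover, $\hat p=\max_{\bm w\in[-1,1]^I}g(\bm w)$. If $J$ pairs are discordant, then $|\mathcal W|\le\sum_{j=0}^{L-1}\binom Jj$. These conclusions hold for any fixed matrix $A$ with rows of unit length.
\end{theorem}

At $\Gamma=1$, the value $\hat p$ is the randomization $p$-value approximation of \citet{lee2024}. With no discordant pairs, $\mathcal W$ has one element and $\hat p=p^+$. For bounded $\Gamma$, the error vanishes whenever $\delta\log^{3/2}(2L)\to0$. Since $(A\bm w)_l\le\|\bm a_l\|_1$, the theorem also gives
\begin{equation}\label{eq:repair}
g(\bm w)-\omega\le p^*\le1-\Phi_{\bm\rho}(\bm z)+\omega\qquad\text{for every }\bm w\in[-1,1]^I .
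\end{equation}
Thus, replacing $\bm\rho^+$ by $\bm\rho$ in \eqref{eq:surrogate} yields an upper bound, up to $\omega$, at no extra cost.

It will be useful to write the objective as
\begin{equation}\label{eq:deficit}
g(\bm w)=\Pr\{G_l\ge z_l+D_l(\bm w)\text{ for some }l\},\qquad
D_l(\bm w)=\frac\kappa\nu\sum_i(|a_{li}|-a_{li}w_i),
\end{equation}
where $\bm G\sim N(\bm0,\bm\rho)$. The \emph{deficit} $D_l(\bm w)$ is a sum of nonnegative terms. It measures how far $\bm w$ falls short of being least favorable at time $\tau_l$.

\subsection{The Shape of Pseudo-Observations over Time}

Product formulas for the leave-one-out Kaplan--Meier estimator are classical \citep{stute1994}. We need the following consequence of them. Exchanging the labels within a pair changes the sign of a column of $A$ and leaves $p^*$ unchanged, so we may take $Y_{i2}\le Y_{i1}$. Let $\alpha_i$ and $\beta_i$ be the first indices $l$ with $\tau_l\ge Y_{i2}$ and $\tau_l\ge Y_{i1}$, respectively, or $L+1$ if there is none.

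\begin{lemma}\label{lem:shape}
Suppose $\hat K(\tau_L)>0$, and let $e_{li}=d_i(\tau_l)/\{(n-1)\hat K(\tau_l)\}$. There are a nonincreasing function $R$ and constants $r_i,r_i'$ such that
\begin{equation}\label{eq:shape}
e_{li}=\begin{cases}0,&l<\alpha_i,\\ r_i-R(\tau_l)\ge0,&\alpha_i\le l<\beta_i,\\ r_i',&l\ge\beta_i.\end{cases}
\end{equation}
Every nonzero $e_{li}$ satisfies $n^{-2}\le|e_{li}|\le2$. If, at each $\tau_l$, at least $\theta I>0$ pairs have one member observed to have died and the other still under observation, then $B\le4\theta^{-3/2}$.
\end{lemma}

After rescaling, a score difference is therefore nonnegative and nondecreasing until the second member of the pair leaves, and constant from then on. Ties are allowed, and no model for censoring is assumed.

\subsection{Computing the Worst Case for Any Number of Time Points}

For statements about running time, $\Gamma$ and $\varepsilon$ are rational and the cutoffs are algebraic numbers, as is any observed value of $M$.

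\begin{theorem}\label{thm:algorithm}
Assume $H_0(\tau_L)$ and \eqref{eq:model}, with Kaplan--Meier pseudo-observation scores and $\hat K(\tau_L)>0$. There is a deterministic algorithm that, given the data, the time points, $\bm c$, $\Gamma\ge1$ and $\varepsilon\in(0,1/2]$, returns $\tilde p$ with
\[
p^*\le\tilde p\le p^*+\varepsilon .
\]
Its running time is at most $\exp\{(\Gamma B/\varepsilon)^C\}$ times a fixed polynomial in the input length.
\end{theorem}

The guarantee concerns the exact probability \eqref{eq:target}, at every sample size. When $\Gamma B$ is bounded, $\varepsilon$ can decrease as a small negative power of $\log I$ while the running time stays polynomial.

The algorithm divides follow-up into intervals on which $\bm G$ barely moves. Their number is bounded in terms of $B$ and $\varepsilon$. Within an interval, only the time with the smallest value of $z_l+D_l(\bm w)$ matters. Deficits can vary on the scale $\sqrt I$, so this time cannot be replaced by an arbitrary representative. Trying every combination of times would put the number of intervals in the exponent of $L$.

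Instead, we group the pairs by the interval containing $\beta_i$, and we guess, after rounding, how much deficit each group contributes to each interval. By \eqref{eq:shape}, moving a selected time earlier never increases the rescaled contribution of a group belonging to another interval. Each guess can then be checked in one forward sweep. Guessing rounded values is a standard device in approximation schemes, and the sweep uses the idea behind the tractable ordered constraints of \citet{jeavons1995}.

The next result shows that a bound on $B$ would not suffice without the shape \eqref{eq:shape}.

\begin{theorem}\label{thm:hard}
Fix a rational $\Gamma>1$ and $\varepsilon<1/2$. Consider arbitrary score differences $d_i(\tau_l)\in\{-1,0,1\}$ with $B\le2$, and a common cutoff. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm approximates $p^*$ to within $\varepsilon$ on all such inputs.
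\end{theorem}

\subsection{Letting the Data Determine the Time Points}

Theorem~\ref{thm:algorithm} removes the need for a prespecified grid. Fix a horizon $\tau$ and a fraction $\theta>0$. Use \emph{every} event time up to $\tau$ at which at least $\theta I$ pairs have one member observed to have died and the other still under observation. Evaluate $\tilde p$ at the observed value of $M$, and set $\tilde p=1$ if no time qualifies.

\begin{corollary}\label{cor:all}
Under $H_0(\tau)$ and \eqref{eq:model}, this $\tilde p$ is a valid $p$-value for every $I$. For fixed $\Gamma$, $\theta$ and $\varepsilon$, it is computed in polynomial time. It exceeds by at most $\varepsilon$ any $p$-value that is valid under \eqref{eq:model} and, given the scores, is a nonincreasing function of $M$.
\end{corollary}

\section{Comparison with the Surrogate}\label{sec:examples}

Two explicit families of censored data sets show that $p^*$ and $p^+$ can differ substantially in either direction. Both use Kaplan--Meier pseudo-observations and a common cutoff, and both satisfy the condition $\delta\to0$ of \citet{lee2024}. Write $z_0=\Phi^{-1}(0.95)$.

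\begin{proposition}\label{prop:examples}
(a) There are a fixed $L$ and a sequence of data sets, with $\Gamma>1$ tending to one, along which $p^+$ and the right side of \eqref{eq:claimed} tend to $0.05$, while $p^*$ tends to a limit greater than $0.43$.

(b) For each fixed $\Gamma>1$, there is a sequence of data sets and cutoffs with $L=2$ along which $p^*\to0.05$, while $p^+=1-\Phi_{\bm\rho^+}(z_0,z_0)\approx0.097$, where $\rho_{12}^+=1/26$.
\end{proposition}

Part (a) refutes the finite-sample inequality \eqref{eq:claimed}. Because $\Gamma$ varies along the sequence, it makes no claim about limits with $\Gamma$ and $L$ both fixed. The two parts reflect opposing errors. Ignoring the deficits raises the normal probability in \eqref{eq:deficit}. Replacing $\bm\rho$ by the entrywise larger $\bm\rho^+$ lowers it, by the inequality of \citet{slepian1962}.

\section{Discussion}

We have replaced the surrogate in the sensitivity analysis of \citet{lee2024} by the worst-case $p$-value. Theorem~\ref{thm:formula} describes that value whenever $\omega$ is small. Theorem~\ref{thm:algorithm} computes it to any fixed accuracy in polynomial time when $\hat K(\tau_L)>0$ and $\Gamma B$ is bounded, even if every event time is examined.

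Three questions remain. First, the factor $\exp\{(\Gamma B/\varepsilon)^C\}$ is far too large for routine use, and we do not know whether it can be made polynomial. For applications, the usable outputs are the enumeration in Theorem~\ref{thm:formula} for small $L$ and the bounds \eqref{eq:repair}. We have not reanalyzed the Korean data. Second, including times with very few events makes $B$ large, and a different argument would be needed there. Third, our results calibrate the statistic $M$. They do not compare its power with that of the minimax statistics of \citet{fogarty2016} and \citet{cohen2020}.

\appendix
\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:formula}}

We use the following bound from \citet[Theorem~1]{cckk2026}. Let $\bm X_1,\dots,\bm X_I$ be independent centered vectors in $\mathbb R^L$ whose coordinates are at most $b$ in absolute value. Suppose their sum has a covariance matrix $\bm\rho$ with unit diagonal, possibly singular. Then, for every axis-aligned rectangle $\mathcal R$,
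\begin{equation}\label{eq:clt}
\Big|\Pr\Big(\sum_i\bm X_i\in\mathcal R\Big)-\Pr(\bm G\in\mathcal R)\Big|\le C_0\,b\log^{3/2}(2L).
\end{equation}
The earlier bound $C\{b^2\log^5(2LI)\}^{1/4}$ of \citet[Theorem~2.1]{cckk2022} could be used instead. This would weaken $\omega$ and leave our other results unchanged.

The probability in \eqref{eq:target} is affine in each mean $E(V_i)$ separately, and these means range over $[-\kappa,\kappa]$. Moving them to endpoints one at a time shows that the maximum is attained in $\{-1,1\}^I$. At such a $\bm w$, the variable $(V_i-\kappa w_i)/\nu$ has mean zero and variance one, and it is bounded in absolute value by $(1+\kappa)/\nu=\sqrt\Gamma$. Multiply it by the $i$th column of $A$ to form $\bm X_i$. Applying \eqref{eq:clt} to the complement of the event in \eqref{eq:target} gives
\[
\Big|p^*-\max_{\bm w\in\{-1,1\}^I}g(\bm w)\Big|\le\omega .
\]
Since $\mathcal W\subset\{-1,1\}^I$, it remains to show that $g$ attains its maximum over the cube in $\mathcal W$.

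This is a zonotope argument of the kind used in convex combinatorial optimization \citep{onn2004}. The function $F(\bm\mu)=\Phi_{\bm\rho}\{(\bm c-\kappa\bm\mu)/\nu\}$ is nonincreasing in each coordinate. It is the integral of $1(\nu A\bm x+\kappa\bm\mu\le\bm c)$ against the standard normal density in $\bm x\in\mathbb R^I$. Marginals of log-concave functions are log-concave \citep{prekopa1973}, so $F$ is log-concave.

The polyhedron $\mathcal P=A[-1,1]^I-[0,\infty)^L$ contains no line. Each of its points is a convex combination of its vertices minus a nonnegative vector. Hence $F$ attains its minimum over $\mathcal P$ at a vertex. This vertex is the unique maximizer of $\bm\lambda^T\bm\mu$ over $\mathcal P$ for all $\bm\lambda$ in a nonempty open set. Boundedness forces these $\bm\lambda$ to be nonnegative, and openness then makes them positive. Choose one that is orthogonal to no nonzero column. The vertex equals $A\sgn(A^T\bm\lambda)$, as required.

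To count $\mathcal W$, normalize $\sum_l\lambda_l=1$. Only a discordant column can have a sign that depends on $\bm\lambda$. The $J$ corresponding hyperplanes cut an affine space of dimension $L-1$ into at most $\sum_{j=0}^{L-1}\binom Jj$ regions. $\square$

\subsection{Proof of Lemma~\ref{lem:shape}}

Let $t_1<t_2<\cdots$ be the event times up to $\tau_L$, with $n_k$ units at risk and $m_k\ge1$ deaths at $t_k$. Since $\hat K(\tau_L)>0$, we have $n_k-m_k\ge1$ and $n_k\ge2$. Set $R_0=1$ and
\[
Q_k=\frac{R_{k-1}}{1-1/n_k},\qquad R_k=Q_k\Big(1-\frac1{n_k-m_k}\Big).
\]
We have $Q_1\ge1+1/(n-1)$. Because $2\le n_{k+1}\le n_k-m_k$, the ratio
\[
\frac{Q_{k+1}}{Q_k}=\frac{1-1/(n_k-m_k)}{1-1/n_{k+1}}
\]
is either $1$ or at least $1+n^{-2}$. Hence $Q_k\ge1$, and
\[
R_{k-1}-R_k=Q_k\{1/(n_k-m_k)-1/n_k\}\ge n^{-2}.
\]
Also $Q_k\le2R_{k-1}\le2$. Thus
\begin{equation}\label{eq:chain}
0\le\cdots<R_2<R_1<R_0=1<Q_1\le Q_2\le\cdots\le2,
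\end{equation}
and distinct values in this chain differ by at least $n^{-2}$. Let $R(\tau)=R_k$, where $k$ is the number of event times up to $\tau$.

Deleting a unit multiplies the Kaplan--Meier factor $(n_k-m_k)/n_k$ by $R_k/R_{k-1}$ if the unit is at risk and does not die at $t_k$. The multiplier is $Q_k/R_{k-1}$ if it dies at $t_k$, and $1$ if it is not at risk. Therefore
\[
\frac{\hat K_{-ij}(\tau)}{\hat K(\tau)}=
\begin{cases}R(\tau),&Y_{ij}>\tau,\\ R(Y_{ij}),&ij\text{ is censored at }Y_{ij}\le\tau,\\ Q_k,&ij\text{ dies at }t_k\le\tau.\end{cases}
\]
Now $e_{li}$ is this ratio for unit $i2$ minus the ratio for unit $i1$, at $\tau=\tau_l$. Both \eqref{eq:shape} and the bounds on $|e_{li}|$ follow from \eqref{eq:chain}.

For the last assertion, let $t_k$ be the last event time up to $\tau_l$. All the ratios lie in $[R_k,Q_k]$, so $|e_{li}|\le Q_k/(n_k-m_k)\le2/(\theta I)$. Each of the $\theta I$ or more specified pairs has $e_{li}\ge Q_1-1\ge1/(2I)$. The row $\bm e_l$ thus has length at least $\sqrt{\theta I}/(2I)$. Since $\bm a_l=\bm e_l/\|\bm e_l\|$, we obtain $B\le4\theta^{-3/2}$. $\square$

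\subsection{Proof of Theorem~\ref{thm:algorithm}}

We first bound the number of intervals needed to make the rows of $A$ nearly constant.

\begin{lemma}\label{lem:intervals}
If $\hat K(\tau_L)>0$ and $0<\eta\le1$, then $\{1,\dots,L\}$ can be partitioned into at most $CB^2/\eta^3$ intervals, within each of which $\|\bm a_l-\bm a_{l'}\|\le\eta$.
\end{lemma}

\noindent\emph{Proof.} Give index $l$ the weight $\#\{i:\alpha_i=l\}+\#\{i:\beta_i=l\}$. The total weight is at most $2I$. Put $s=\eta^2/(64\delta^2)$. Moving from left to right, extend each interval as long as its indices other than the first have total weight at most $s$. The weight after one starting index, up to and including the next, exceeds $s$. There are thus at most $1+2I/s=1+128B^2/\eta^2$ intervals.

Within one interval, at most $s$ pairs change case in \eqref{eq:shape}. Their coordinates of $\bm a_l$ form a vector of length at most $\delta\sqrt s=\eta/8$. Set those coordinates to zero and renormalize, obtaining a unit vector $\bar{\bm a}_l$ within $\eta/4$ of $\bm a_l$. By \eqref{eq:shape}, $\bar{\bm a}_l$ is the direction of $\bm u-R(\tau_l)\bm v$ for fixed vectors $\bm u,\bm v$. Since $R$ is monotone, this direction moves monotonically along a circular arc of length at most $\pi$. If $\bm u$ and $\bm v$ are dependent, it changes at most once. In either case, $C/\eta$ subintervals suffice to make $\|\bar{\bm a}_l-\bar{\bm a}_{l'}\|\le\eta/2$ within each. The triangle inequality completes the proof. $\square$

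\medskip
Put $\varepsilon_0=\varepsilon/20$.

\paragraph{Step 1: small samples.}
If $\omega>\varepsilon_0$, then $\delta=B/\sqrt I$ and $L\le2I$ imply $I\le C(\Gamma B/\varepsilon)^4$. When $I$ satisfies this bound, compute $p^*$ exactly by enumerating all $2^I$ corners and all $2^I$ assignments. This takes no more than the stated time. From now on, $|p^*-\hat p|\le\varepsilon_0$.

\paragraph{Step 2: reducing the normal vector.}
For a small rational $h>0$, partition the indices greedily into longest possible intervals $\mathcal I_1,\dots,\mathcal I_N$, in increasing order, on which the rows of $A$ have diameter at most $h^2$. The greedy partition has the fewest intervals, so $N\le CB^2/h^6$. Let $\bar G_k$ be $G_l$ at the first index of $\mathcal I_k$, and define
\[
\Psi(\bm y)=\Pr(\bar G_k\ge y_k\text{ for some }k),\qquad
y_k(\bm w)=\min_{l\in\mathcal I_k}\{z_l+D_l(\bm w)\}.
\]
Coordinates $y_k=\infty$ are allowed, and $\Psi$ is nonincreasing in each coordinate.

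The standard deviation of $G_l-G_{l'}$ is $\|\bm a_l-\bm a_{l'}\|$. By Lemma~\ref{lem:intervals}, the packing number at distance $x$ in this metric is at most $CB^2/x^3$. Dudley's entropy bound \citep[Corollary~2.2.8]{vw1996} gives
\[
E\max_k\max_{l\in\mathcal I_k}|G_l-\bar G_k|\le C\int_0^{h^2}\sqrt{\log(CB^2/x^3)}\,dx\le Ch^2\sqrt{\log(CB/h)} .
\]
Nazarov's inequality \citep{cck2017} for $N$ jointly normal variables of unit variance states that $\Psi(\bm y)-\Psi(\bm y+h\bm1)\le h(2+\sqrt{2\log N})$. Note that $h\sqrt{\log(CB/h)}\le C(Bh^2)^{1/4}$. Taking $h$ to be a sufficiently small multiple of $\varepsilon^2/\sqrt B$, up to a factor of two, and using Markov's inequality, we get
\begin{equation}\label{eq:h}
\Pr\Big(\max_k\max_{l\in\mathcal I_k}|G_l-\bar G_k|>h\Big)\le\varepsilon_0,\qquad
\Psi(\bm y)-\Psi(\bm y+h\bm1)\le\varepsilon_0\quad\text{for all }\bm y .
\end{equation}
Outside the first event in \eqref{eq:h}, the event in \eqref{eq:deficit} lies between those defining $\Psi\{\bm y(\bm w)+h\bm1\}$ and $\Psi\{\bm y(\bm w)-h\bm1\}$. Consequently,
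\begin{equation}\label{eq:reduce}
|g(\bm w)-\Psi\{\bm y(\bm w)\}|\le2\varepsilon_0\qquad\text{for all }\bm w\in[-1,1]^I .
\end{equation}
Choose an integer $H$ between $\sqrt{2\log(N/\varepsilon_0)}$ and twice that value, so that $N\bar\Phi(H)\le\varepsilon_0$. If some $z_l\le-H$, then $\bm w=\sgn(\bm a_l)$ has $D_l(\bm w)=0$. This gives $p^*\ge1-2\varepsilon_0$, and we return $\tilde p=1$. We may therefore assume $z_l>-H$ for all $l$.

\paragraph{Step 3: guesses.}
Partition the pairs into the groups $P_j=\{i:\min(\beta_i,L)\in\mathcal I_j\}$, $j=1,\dots,N$. With $f_l=\kappa/(\nu\|\bm e_l\|)$, we have
\[
D_l(\bm w)=f_l\sum_{j=1}^N S_{jl}(\bm w),\qquad S_{jl}(\bm w)=\sum_{i\in P_j}(|e_{li}|-e_{li}w_i).
\]
For $k<j$, every $l\in\mathcal I_k$ precedes $\beta_i$ for each $i\in P_j$. The summand is then $e_{li}(1-w_i)$, which is nondecreasing in $l$ by \eqref{eq:shape}. For $k>j$, the summand is constant on $\mathcal I_k$. Hence
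\begin{equation}\label{eq:monotone}
l\mapsto S_{jl}(\bm w)\ \text{ is nondecreasing on }\mathcal I_k\text{ whenever }k\ne j .
\end{equation}

Let $\mathcal X$ consist of $0$ and the numbers $n^{-2}\{1+h/(2H)\}^r$, $r=0,1,\dots$, that do not exceed $4n$. Let $\mathcal Y$ consist of $\infty$ and the multiples of $h$ in $[-H,H+2h]$. A \emph{guess} is a vector $\bm y\in\mathcal Y^N$ together with an array $(x_{jk})\in\mathcal X^{N\times N}$. A \emph{solution} of the guess is a choice of indices $\ell_k\in\mathcal I_k$ such that, for each $j$,
\begin{itemize}
\item[(U$_j$)] $z_{\ell_j}+f_{\ell_j}\sum_{j'}x_{j'j}\le y_j$;
\item[(F$_j$)] there are $w_i\in[-1,1]$, $i\in P_j$, with $S_{j\ell_k}(\bm w)\le x_{jk}$ for all $k$.
\end{itemize}
Let $\bar p$ be the largest value of $\Psi(\bm y)$ among guesses that have a solution. We claim that
\begin{equation}\label{eq:sandwich}
\hat p-5\varepsilon_0\le\bar p\le\hat p+2\varepsilon_0 .
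\end{equation}

Suppose a guess has a solution. The groups are disjoint, so the values supplied by the conditions (F$_j$) form one vector $\bm w\in[-1,1]^I$. The conditions (U$_k$) give $y_k(\bm w)\le y_k$ for all $k$. By \eqref{eq:reduce}, $\Psi(\bm y)\le g(\bm w)+2\varepsilon_0$. Theorem~\ref{thm:formula} gives $g(\bm w)\le\hat p$ even if $\bm w$ is not a corner. This proves the upper bound.

For the lower bound, take a corner $\bm w^*$ with $g(\bm w^*)=\hat p$, and let $\ell_k$ attain the minimum defining $y_k(\bm w^*)$. Each $S_{j\ell_k}(\bm w^*)$ is a sum of terms equal to $0$ or $2|e_{\ell_ki}|$. By Lemma~\ref{lem:shape}, it is zero or lies in $[n^{-2},2n]$. Round it up to $x_{jk}\in\mathcal X$, which multiplies it by at most $1+h/(2H)$. All the conditions (F$_j$) then hold.

If $y_k(\bm w^*)>H$, put $y_k=\infty$. Otherwise, let $y_k$ be the least multiple of $h$ that is at least $y_k(\bm w^*)+h$. In the latter case $y_k\in\mathcal Y$ and $D_{\ell_k}(\bm w^*)\le2H$, so
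\[
z_{\ell_k}+f_{\ell_k}\sum_jx_{jk}\le z_{\ell_k}+\Big(1+\frac h{2H}\Big)D_{\ell_k}(\bm w^*)\le y_k(\bm w^*)+h\le y_k .
\]
This guess therefore has a solution. Its finite coordinates exceed those of $\bm y(\bm w^*)$ by at most $2h$, which lowers $\Psi$ by at most $2\varepsilon_0$. Its infinite coordinates lower $\Psi$ by at most $N\bar\Phi(H)\le\varepsilon_0$. Together with \eqref{eq:reduce}, this proves \eqref{eq:sandwich}.

\paragraph{Step 4: checking a guess.}
Start each $\ell_k$ at the first index of $\mathcal I_k$. While there is a $j$ for which (U$_j$) or (F$_j$) fails, increase that $\ell_j$ by one. Reject the guess if $\ell_j$ leaves $\mathcal I_j$. There are at most $L$ moves, and if the sweep stops without rejecting, it has found a solution.

Conversely, suppose that a solution $\bm\ell^*$ exists. We show that $\bm\ell\le\bm\ell^*$ coordinatewise throughout the sweep. This is true initially. Suppose it holds at some stage and $\ell_j=\ell_j^*$. Then (U$_j$) holds, because it involves only $\ell_j$. The values $w_i$ that satisfy (F$_j$) at $\bm\ell^*$ also satisfy it at $\bm\ell$: the inequality for $k=j$ is unchanged, and those for $k\ne j$ follow from \eqref{eq:monotone}. Thus $\ell_j$ is increased only when $\ell_j<\ell_j^*$, and the guess is not rejected.

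\paragraph{Step 5: accuracy and running time.}
Evaluate $\Psi(\bm y)$ to within $\varepsilon_0$ for every accepted guess. To do so, write $\bar{\bm G}$ as a linear image of a standard normal vector in $\mathbb R^N$, truncate that vector to a box, and use a grid of mesh polynomially small in $\varepsilon/N$. Nazarov's inequality controls the rounding error, and the number of grid points is at most $(N/\varepsilon)^{CN}$. By Step~1 and \eqref{eq:sandwich}, the largest computed value is within $7\varepsilon_0<\varepsilon/2$ of $p^*$. Add $\varepsilon/2$ and truncate at one to obtain $\tilde p$.

The quantities $N$, $H$ and $1/h$ are at most $(B/\varepsilon)^C$. We also have $|\mathcal Y|\le CH/h$ and $|\mathcal X|\le C(H/h)\log n$. Since $(\log n)^r\le r!\,n$ for every integer $r\ge0$, the number of guesses is at most
\[
(CH/h)^{N+N^2}(N^2)!\,n\le n\exp\{(B/\varepsilon)^C\}.
\]
Each (F$_j$) is a linear feasibility problem. Its coefficients are rational with bit length polynomial in $n$ and $B/\varepsilon$, so it is solved in time polynomial in these quantities. The remaining comparisons involve a cutoff and a bounded number of square roots of rationals, and can be decided exactly in polynomial time. Each guess requires at most $N(L+1)$ tests of each kind. This gives the stated running time. $\square$

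\subsection{Proof of Theorem~\ref{thm:hard}}

\citet{zuckerman2007} proved that, for every $\zeta>0$, it is NP-hard to approximate the independence number of a graph on $L$ vertices within a factor $L^{1-\zeta}$. An algorithm that distinguishes independence number at most $L^{1/5}$ from independence number at least $L^{4/5}$ would approximate it within $L^{4/5}$. It is therefore enough to construct arrays for which $p^*\to0$ in the first case and $p^*\to1$ in the second, uniformly as $L\to\infty$.

Take $s=2^r$ with $L<s\le2L$, and assign a distinct nonzero $\bm v_l\in\{0,1\}^r$ to each vertex. Rows correspond to vertices, and there are two kinds of columns.
\begin{itemize}
\item For each $\bm x\in\{0,1\}^r$, include $L^4$ copies of the column with entries $\bm v_l^T\bm x\bmod2$.
\item For each $k<l$, include $L^3$ copies of a column supported on rows $k$ and $l$. Its entries there are $(1,-1)$ if $kl$ is an edge, and $(1,1)$ otherwise.
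\end{itemize}
Every row has $n_0=L^4s/2+(L-1)L^3\le2L^5$ nonzero entries, and $I\le3n_0$. Thus $B\le\sqrt3$ and $\omega\to0$. Use the cutoff $m=\kappa\sqrt{n_0}+\nu z$, where $z=\lceil\sqrt{(\log L)/2}\,\rceil$, so that $z_l=z$ for all $l$.

Put $D=\kappa L^3/(\nu\sqrt{n_0})\ge(\kappa/\nu)\sqrt{L/2}$. For an edge $kl$, its columns alone give $D_k(\bm w)+D_l(\bm w)\ge2D$. Hence $\{l:D_l(\bm w)<D\}$ is an independent set for every $\bm w$. In the first case, \eqref{eq:deficit} and a union bound yield
\[
\hat p\le L^{1/5}\bar\Phi(z)+L\bar\Phi(D)\le L^{-1/20}+L\bar\Phi(D)\to0 .
\]

In the second case, take an independent set $S$ with $|S|\ge L^{4/5}$. No column has both signs on $S$, so some $\bm w$ has $D_l(\bm w)=0$ for all $l\in S$. The variables $G_l$, $l\in S$, have the common correlation $\rho_0=(L^4s/4+L^3)/n_0\to1/2$. Write them as $\sqrt{\rho_0}\,X_0+\sqrt{1-\rho_0}\,X_l$ with independent standard normal $X_0$ and $X_l$. Their maximum is $\{1+o_P(1)\}\sqrt{\log|S|}$, which exceeds $z$ with probability tending to one. Thus $\hat p\to1$. Theorem~\ref{thm:formula} transfers both limits to $p^*$. $\square$

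\subsection{Proof of Corollary~\ref{cor:all}}

Under $H_0(\tau)$, the selected times and their scores do not depend on $\bm V$. Some unit is still under observation at each selected time, so $\hat K(\tau_L)>0$. Lemma~\ref{lem:shape} and its proof give $\sigma_l>0$ and $B\le4\theta^{-3/2}$, and Theorem~\ref{thm:algorithm} gives the running time. Validity holds because $\tilde p\ge p^*$, and $p^*$ is at least the tail $p$-value under the true $\bm w$. Finally, if $\pi(M)$ is valid and $\pi$ is nonincreasing, then $\Pr_{\bm w}(M\ge m)\le\Pr_{\bm w}\{\pi(M)\le\pi(m)\}\le\pi(m)$ for every $\bm w$. Hence $\tilde p\le p^*+\varepsilon\le\pi(m)+\varepsilon$. $\square$

\subsection{Proof of Proposition~\ref{prop:examples}}

In both constructions, all censoring occurs at time $1$, before any death. Then $\hat K$ is the empirical survival function of the $n'$ uncensored units. A censored unit has score $\hat K(\tau)$, and an uncensored unit has score
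\[
\hat K(\tau)+b\{1(Y_{ij}>\tau)-\hat K(\tau)\},\qquad b=(n-1)/(n'-1).
\]

(a) For $i=1,\dots,s$, let unit $i1$ die at $2+i/(s+1)$ and unit $i2$ be censored. Add $s^2$ pairs in which both units die at time $2$, and $s^2$ pairs in which both die at time $3$. The added pairs have zero score differences. Put $u_l=(l-1)/(L-1)$ and $\tau_l=2+u_ls/(s+1)$. Then $\hat K(\tau_l)=1/2+O(1/s)$. For $i\le s$, we get $a_{li}=\pm s^{-1/2}\{1+O(1/s)\}$, with the positive sign exactly when $i>u_ls$. As $s\to\infty$,
\[
\delta\to0,\qquad\rho^+_{kl}\to1,\qquad\rho_{kl}\to1-2|u_k-u_l| .
\]
The last expression is the covariance of the variables $W(1)-2W(u_l)$, where $W$ is standard Brownian motion.

Take $\Gamma=1+1/s$ and $m=z_0$. Then $\kappa\|\bm a_l\|_1\to0$ and $\nu\to1$, so $p^+\to0.05$. By \eqref{eq:clt}, the right side of \eqref{eq:claimed} has the same limit. By Theorem~\ref{thm:formula},
\[
p^*\to\Pr\big[\max_l\{W(1)-2W(u_l)\}\ge z_0\big].
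\]
As $L\to\infty$, this maximum converges almost surely to $W(1)-2\min_{u\le1}W(u)$. By the theorem of \citet{pitman1975}, that variable is distributed as the length of a standard normal vector in $\mathbb R^3$. Its tail at $z_0$ is $2\bar\Phi(z_0)+2z_0\phi(z_0)=0.439\ldots$, where $\phi$ is the standard normal density. Any sufficiently large fixed $L$ proves (a).

(b) Take $s$ pairs of each of three types: (death at $3$, censored), (death at $3$, death at $2$), and (death at $4$, death at $3$). At $\tau_1=2.5$ and $\tau_2=3.5$, the values of $\hat K$ are $4/5$ and $1/5$. The columns of $A$ for the three types are $(26s)^{-1/2}$ times
\[
(1,-1)^T,\qquad(5,0)^T,\qquad(0,5)^T .
\]
Thus $\delta\to0$, $\rho_{12}^+=1/26$ and $\|\bm a_1\|_1=\|\bm a_2\|_1$. The cutoff $m=\kappa\|\bm a_1\|_1+\nu z_0$ gives $z_1=z_2=z_0$ and the stated value of $p^+$.

Pairs of the first type force $D_1(\bm w)+D_2(\bm w)\ge2(\kappa/\nu)\sqrt{s/26}$ for every $\bm w$, while $D_1(\bm w)=0$ is attainable. Therefore
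\[
\bar\Phi(z_0)\le\hat p\le\bar\Phi(z_0)+\bar\Phi\big\{z_0+(\kappa/\nu)\sqrt{s/26}\big\},
\]
and Theorem~\ref{thm:formula} gives $p^*\to0.05$. $\square$

\end{document}
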